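# THE PRICE OF GEOMETRIC CONTINUITY: CONTINUOUS GRADIENT SUBSPACE TRACKERS CAN ONLY FOLLOW SPECTRAL GAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subspace trackers for low-rank adaptation keep a left and a right subspace of dimension at most $r$, and try to move them gently while covering a $d\times d$ gradient. We study two questions: How much coverage can *any* continuous refresh rule guarantee? Are its failures *rare*? We prove that continuity forces a rule to commit to fixed groups of singular values that never tie with the rest. The optimal worst-case squared coverage is therefore the value of a two-bin knapsack problem. The formula is exact for gradients of rank below $d/(4r)$, and holds within $8r^2/d$ in general. For gradients of rank at most two its value is zero. A random gradient lies within $O(\sqrt{r\log d/d})$ of one on which a prescribed uncommitted component is missed entirely. This gives a trade-off between stability and average coverage that is sharp up to a factor $\sqrt{\log d}$. Even with unlimited memory, a continuous tracker can stall for about $d/(2r)$ refreshes on a perfectly conditioned quadratic.

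## 1 INTRODUCTION

Low-rank adaptation (Hu et al., 2021) confines weight updates to a few directions. Since the useful directions change during training, recent methods follow them on the Grassmann manifold (Rajabi et al., 2025). GrabLoRA (Anonymous, 2026) sets two goals for such a tracker. It should keep high *coverage* of the gradient, and it should preserve *geometric continuity*, which that paper encourages through a proximal penalty. Its coverage theorem assumes an eigengap.

When singular values cross, the leading singular subspace jumps. This does not by itself put the two goals in conflict, because a tracker need not return singular subspaces. It may blend directions, consult its previous state, use spare dimensions, or pass a component from its left subspace to its right one. We formalize continuity as continuous dependence of the refreshed subspaces on the incoming gradient, and ask:

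*What is the best coverage that a continuous refresh rule can guarantee?*

We show that in high dimension none of these freedoms improves on following gaps that never close.

**Roadmap and contributions.** Sections 3 and 4 set up the problem. Section 5 states the following results.

- **Rigidity.** Every continuous rule commits to a fixed set of singular components. Each other component is missed entirely near a typical gradient (Theorem 5.2).
- **Optimal coverage.** We determine the worst-case value for every path-connected family of spectra (Theorem 5.3).
- **Stability.** On a random gradient, a $\Lambda$-Lipschitz rule gains only $O((1+\Lambda)\sqrt{r\log d/d})$ beyond its committed components (Theorem 5.4).
- **Stalling.** We determine, to within one step, how long a continuous tracker can be kept from moving the weights (Theorem 5.5).

## 2 RELATED WORK

**Dynamic subspace tracking.** Oja (1982) and Balzano et al. (2010) introduced incremental subspace updates. The analysis of GrabLoRA uses the Davis–Kahan theorem and hence a gap. Thomas (2026) finds essentially no gap at the rank cutoff in language-model gradients. Woodruff & Zhou (2026) bound the total movement of near-optimal subspaces over a stream, without requiring continuous dependence on the data. Our bounds concern all rules that have this dependence.

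**Obstructions to continuous selection.** It is classical that eigenvectors cannot be chosen continuously. Meulemans et al. (2019) rule out stateless continuous approximation of the principal component of planar points, and Dym et al. (2024) rule out continuous canonicalization for common groups. Stong (1984) studies when tautological bundles split, which corresponds to selecting exact subspaces. These results concern the existence of a selection. We compute the optimal value, allow arbitrary tilted subspaces on both sides, and locate the failures relative to a random input.

**Topology and concentration.** Obtaining zeros from the cohomology of flag manifolds is an established technique (Fadell & Husseini, 1988). Our rigidity theorem is close in spirit to the description of maps between classifying spaces by representations (Dwyer & Zabrodsky, 1987). Its probabilistic part uses the net argument of Milman (1971). For maps from a sphere to Euclidean space, Gromov (2003) gives a sharp theorem on neighborhoods of fibers. The step specific to our problem is to identify the components a rule can track with the roots of one polynomial.

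## 3 COVERAGE AND CONTINUITY

**Review of coverage.** Gradients are $d\times d$ matrices, scaled so that $\|G\|_F=1$. Let $U,V$ be subspaces of dimension at most $r$, with orthogonal projectors $P,Q$. Following GrabLoRA, put

$$\Pi(G)=PG+GQ-PGQ,\qquad \mathrm{Cov}(G)=\|\Pi(G)\|_F .$$

The map $\Pi$ is an orthogonal projection. Its value $\Pi(H)=PH+(I-P)HQ$ is a sum of two orthogonal terms and has rank at most $2r$. Hence, for every matrix $H$,

$$\|\Pi(H)\|_F^2\le \|PH\|_F^2+\|HQ\|_F^2,\qquad \|\Pi(H)\|_F^2\le\sum_{i\le 2r}\sigma_i(H)^2. \tag{1}$$

The second bound is attained by giving $r$ leading components to $U$ and the next $r$ to $V$. Also, $\Pi(H)=0$ exactly when $PH=0$ and $HQ=0$.

**Refresh rules.** A *spectrum* is a unit vector $\sigma$ with $\sigma_1\ge\dots\ge\sigma_d\ge0$. For a set $\Sigma$ of spectra, let

$$\mathcal G_\Sigma=\{X\,\mathrm{diag}(\sigma)\,Y^\top:\ X,Y\in SO(d),\ \sigma\in\Sigma\}.$$

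Gradients of negative determinant are treated in the same way after a reflection. A *rule* is a map

$$G\mapsto (U(G),V(G))\in \mathrm{Gr}(a,d)\times\mathrm{Gr}(b,d)$$

on $\mathcal G_\Sigma$, with fixed dimensions $0\le a,b\le r$. It may depend arbitrarily on $\Sigma$ and on a fixed past. We assume neither equivariance nor computational efficiency.

For example, on $n$ noiseless samples GrabLoRA takes the top-$r$ eigenspace of $nGQG^\top+\kappa_UP_{\rm old}$, and then does the same on the right. This matrix has gap at least $\kappa_U-n\|G\|_2^2$. Any fixed number of such sweeps is thus a continuous rule when $\kappa_U,\kappa_V>n$.

## 4 METHOD

**Spectral rules.** Join indices $i$ and $i+1$ if $\sigma_i=\sigma_{i+1}$ for *some* $\sigma\in\Sigma$. Call the resulting intervals of indices *clusters*. A pair $(A,B)$ is *admissible* if each of $A,B$ is a possibly empty union of clusters with at most $r$ elements.

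The *spectral rule* of $(A,B)$ spans $U$ by the left singular vectors indexed by $A$, and $V$ by the right singular vectors indexed by $B$. It is continuous, because distinct clusters never share a singular value. Its squared coverage is $\sum_{i\in A\cup B}\sigma_i^2$. The best spectral rule therefore guarantees

$$K(\Sigma,r)=\max_{(A,B)\text{ admissible}}\ \inf_{\sigma\in\Sigma}\ \sum_{i\in A\cup B}\sigma_i^2. \tag{2}$$

This is a knapsack problem that packs whole clusters into two bins of capacity $r$.

**The polynomial of a rule.** As the singular vectors vary, the subspaces $U(G)$ of any continuous rule form a vector bundle. Its characteristic classes are the coefficients of a monic polynomial $p$ of degree at most $r$. Each singular direction has a class $t_i$, and $U(G)$ is somewhere orthogonal to that direction unless $p(t_i)=0$.

In low degrees the cohomology agrees with an integral domain, so $p$ has at most $r$ roots. A single tie makes $p$ symmetric in the tied indices, and continuity carries this symmetry to all of $\Sigma$. The roots among the $t_i$ therefore fill whole clusters, as in (2).

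## 5 THEORY

**Assumption 5.1 (Model assumption).** We have $r\ge1$ and $d>4r$. The set $\Sigma$ is nonempty and path-connected, and the rule is continuous on $\mathcal G_\Sigma$.

**Notation.** Let $h=\lfloor (d-1)/(4r)\rfloor$. The letters $C,c$ denote positive absolute constants. The columns of $X,Y$ are $x_j,y_j$. With $G=X\,\mathrm{diag}(\sigma)Y^\top$, the *blind set* of an index set $J$ is

$$Z_J(\sigma)=\{(X,Y)\in SO(d)^2:\ P(G)x_j=0,\ Q(G)y_j=0\ \text{ for all } j\in J\}.$$

The metric on $SO(d)^2$ is $(\|X-X'\|_F^2+\|Y-Y'\|_F^2)^{1/2}$. Expectations are over independent Haar matrices $X,Y$. An *adjacent rotation* is a rotation in a coordinate plane $(i,i+1)$.

**Theorem 5.2 (Rigidity).** *Under Assumption 5.1 there is an admissible pair $(A,B)$, depending only on the rule, with the following properties. Let $\sigma\in\Sigma$, and let $J$ be disjoint from $A\cup B$ with $1\le|J|\le h$.*

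*(i) For every $(X,Y)$, some product $M$ of $2r|J|$ adjacent rotations satisfies $(XM,YM)\in Z_J(\sigma)$.*

*(ii) The blind set is close to a random point:*

$$\mathbb E\,\mathrm{dist}\big((X,Y),Z_J(\sigma)\big)^2\le C\,\frac{r|J|\log d}{d}.$$

The proof is in Appendix B.2. The same pair serves every spectrum. Thus a tie anywhere in $\Sigma$ can create blind spots at spectra whose gaps are large. Part (ii) is sharp up to the logarithm, since a constant rule with $a=r$ has expected squared distance at least $\sum_{j\in J}\mathbb E\|Px_j\|^2=r|J|/d$.

**Theorem 5.3 (Coverage).** *For $d,r,\Sigma$ as in Assumption 5.1,*

$$K(\Sigma,r)\ \le\ \sup_{\text{continuous rules}}\ \inf_{G\in\mathcal G_\Sigma}\mathrm{Cov}(G)^2\ \le\ K(\Sigma,r)+\frac{8r^2}{d}.$$

*If every gradient in $\mathcal G_\Sigma$ has rank below $d/(4r)$, the first inequality is an equality.*

The proof is in Appendix B.3. The next theorem shows that stable rules also fail on average.

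**Theorem 5.4 (Stability).** *Under Assumption 5.1, let $(A,B)$ be as in Theorem 5.2 and fix $\sigma\in\Sigma$. Suppose that, for gradients $G,G'$ with spectrum $\sigma$,*

$$\|P(G)-P(G')\|_2,\ \|Q(G)-Q(G')\|_2\le\Lambda\|G-G'\|_F .$$

*Then a random gradient with this spectrum satisfies*

$$\mathbb E\,\mathrm{Cov}(G)\le\Big(\sum_{i\in A\cup B}\sigma_i^2\Big)^{1/2}+C(1+\Lambda)\sqrt{\frac{r\log d}{d}} .$$

*Conversely, let $\Sigma$ consist of all spectra, so that $A=B=\emptyset$. For every $\Lambda\ge0$, some $\Lambda$-Lipschitz rule has $\mathbb E\,\mathrm{Cov}(G)\ge c\min\{1,(1+\Lambda)\sqrt{r/d}\}$ on random rank-one gradients.*

The proof is in Appendix B.4, and the rule in the converse is one step of Oja's iteration. The upper bound applies to each realization of a randomized rule, so a random seed does not avoid it.

Finally, a *continuous tracker* chooses $(U_t,V_t)$ as a continuous function of the whole history $G_1,\dots,G_t$, with dimensions at most $r$. For the lower bounds, continuity is needed only on unit-norm gradients of rank at most two. Training uses $W_{t+1}=W_t+\eta_t\Pi_t(G_t)$, where $G_t=-\nabla\mathcal L(W_t)$ and $\eta_t>0$.

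**Theorem 5.5 (Stalling).**

*(a) If $2rT<d$, every continuous tracker has a unit vector $x$ such that training on $\mathcal L(W)=\frac12\|W-xx^\top\|_F^2$ from $W_1=0$ gives $W_1=\dots=W_{T+1}=0$.*

*(b) Let $2r<d$ and $T\ge2$, and fix a unit vector $z$. Every continuous tracker has a unit vector $x$ such that its final coverage is zero on the normalized stream $G_t\propto (T-t)zz^\top+(t-1)xx^\top$, $1\le t\le T$.*

*(c) If $(2T-1)r\ge d$, some continuous tracker moves the weights within $T$ steps from every point with nonzero gradient, for every loss.*

The proof is in Appendix B.5. The stream in (b) is noiseless, stays in one plane, and changes arbitrarily slowly as $T$ grows. In (a), one SVD and one step would solve the problem.

## 6 RESULTS

Table 1 evaluates Theorem 5.3 at $d=4096$ and $r=8$, the size of the Llama query matrices and the rank used by GrabLoRA. Here the formula is exact up to gradient rank 127. The mass of a group is the sum of its squared singular values.

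| Gradients | Unrestricted rule | Continuous rule |
|---|---|---|
| Rank exactly 8 | 1 | 1 |
| Rank at most 2 | 1 | 0 |
| Nine equal nonzero singular values | 1 | 0 |
| Three tied groups of five, with masses 0.5, 0.3, 0.2 | 1 | 0.8 |
| Nine tied values of mass 0.95, and one of mass 0.05 | 1 | 0.05 |

Table 1: Optimal worst-case squared coverage.

In the second row, $\sigma_1$ can meet $\sigma_2$ and $\sigma_2$ can reach zero, so all indices form one cluster. In the fourth row, each side has room for only one group. In the last row, an optimal continuous rule tracks only the smallest nonzero component.

## 7 DISCUSSION

The eigengap in a tracking guarantee cannot be removed by designing a better continuous rule. We close by examining the hypotheses.

**Ablations.** *Small jumps give only a small gain.* Suppose that every gradient has a neighborhood on which each projector varies by at most $\omega<1/2$ in operator norm. Average local values with a partition of unity to get a continuous symmetric matrix within $\omega$ of $P(G)$. Its spectral projector above $1/2$ is continuous, has rank $a$, and lies within $2\omega$ of $P(G)$. Doing the same for $Q$ gives a continuous rule whose coverage differs by at most $4\omega$.

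*Letting the rank vary can help.* The shrinkage $G\mapsto\sum_i(\sigma_i-\sigma_{r+1})_+x_iy_i^\top$ is continuous and reproduces every gradient of rank at most $r$. The zero in the second row of Table 1 is therefore a cost of keeping the state on fixed Grassmannians.

**Limitations and future work.** The family $\mathcal G_\Sigma$ contains all orientations. Our results leave intact local guarantees for gradients that stay near the previous subspaces. Two quantitative gaps remain. We do not know whether the factor $\log d$ is necessary. Also, the error $8r^2/d$ may be improvable, though not below $r/d$: the flat full-rank spectrum has $K=0$, while a constant rule has squared coverage at least $r/d$.

## REFERENCES

Anonymous. GrabLoRA: A Grassmannian framework for tracking gradient subspace rotation in LoRA. Submission to ICLR 2027, 2026.

L. Balzano, R. Nowak, and B. Recht. Online identification and tracking of subspaces from highly incomplete information. arXiv:1006.4046, 2010.

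A. Borel. La cohomologie mod 2 de certains espaces homogènes. *Comment. Math. Helv.*, 27, 1953.

W. Dwyer and A. Zabrodsky. Maps between classifying spaces. In *Algebraic Topology, Barcelona 1986*. Springer, 1987.

N. Dym, H. Lawrence, and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

E. Fadell and S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory Dynam. Systems*, 8, 1988.

M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 13, 2003.

E. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

W. Meulemans, K. Verbeek, and J. Wulms. Stability analysis of kinetic orientation-based shape descriptors. Preprint, 2019.

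V. Milman. A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Funct. Anal. Appl.*, 5, 1971.

J. Milnor and J. Stasheff. *Characteristic Classes*. Princeton, 1974.

E. Oja. Simplified neuron model as a principal component analyzer. *J. Math. Biol.*, 15, 1982.

L. Rabelo and L. San Martin. Cellular homology of real flag manifolds. *Indag. Math.*, 30, 2019.

S. Rajabi, N. Nonta, and S. Rambhatla. SubTrack++: Gradient subspace tracking for scalable LLM training. *NeurIPS*, 2025.

R. Stong. Splitting the universal bundles over Grassmannians. In *Algebraic and Differential Topology – Global Differential Geometry*. Teubner, 1984.

N. Thomas. No subspace to track: Non-identifiability and optimizer state in low-rank training. arXiv:2607.05872, 2026.

D. Woodruff and S. Zhou. Consistent low-rank approximation. arXiv:2603.02148, 2026.

## A NOTATION AND STANDARD FACTS

Let $\mathcal F$ be the manifold of ordered $d$-tuples of mutually orthogonal lines in $\mathbb R^d$. Each point has the form $[M]$, the tuple of lines spanned by the columns of some $M\in SO(d)$. Let $\gamma_i$ be the line bundle given by the $i$-th line, and put $t_i=w_1(\gamma_i)$. Cohomology has coefficients in $\mathbb F_2$, and $e_j$ is the $j$-th elementary symmetric polynomial.

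**(F1)** $H^*(\mathcal F)=\mathbb F_2[t_1,\dots,t_d]/(e_1,\dots,e_d)$ (Borel, 1953).

**(F2)** The Schubert cells make $\mathcal F$ a CW complex. Each point of its $s$-skeleton is $[M]$ for a product $M$ of at most $s$ adjacent rotations (Rabelo & San Martin, 2019). As in any CW complex, restriction to the $s$-skeleton is injective on $H^s$.

**(F3)** Homotopic maps from a compact Hausdorff space pull back isomorphic bundles. The top Stiefel–Whitney class is multiplicative under direct sums, and it vanishes if there is a nowhere-zero section. For a bundle $E$ of rank $a$ and a line bundle $\gamma$,

$$w_a(\mathrm{Hom}(\gamma,E))=\sum_{j=0}^a w_j(E)\,w_1(\gamma)^{a-j}$$

(Milnor & Stasheff, 1974).

**(F4)** Consider a complete intersection over an algebraically closed field. If its Jacobian drops rank only on a subset of codimension at least two in it, its coordinate ring is a finite product of normal domains. This is Serre's criterion (Eisenbud, 1995, Theorem 18.15).

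**(F5)** For $d\ge3$, every 1-Lipschitz function $f$ on $SO(d)^2$ satisfies $\Pr(|f-\mathbb Ef|\ge u)\le2e^{-cdu^2}$ (Meckes, 2019, Theorem 5.17).

## B PROOF

### B.1 AN INTEGRAL DOMAIN

Put $D=\lfloor(d-1)/2\rfloor$, so that $2r\le2rh\le D$, and let

$$R=\mathbb F_2[t_1,\dots,t_d]/(e_1,\dots,e_D).$$

By (F1), the map $R\to H^*(\mathcal F)$ is bijective in degrees at most $D$.

**Lemma B.1.** *The ring $R$ is an integral domain, and $t_1,\dots,t_d$ are distinct in $R$.*

*Proof.* The only relation in degree one is $\sum_it_i=0$. Since $d\ge3$, the $t_i$ are distinct.

It suffices to prove the first claim after extending scalars to $\overline{\mathbb F}_2$. The polynomials $e_1,\dots,e_d$ vanish together only at the origin, so they form a regular sequence. Thus $e_1=\dots=e_D=0$ is a complete intersection of dimension $d-D$. On this variety, for $j\le D$,

$$\frac{\partial e_j}{\partial t_i}=\sum_{l=0}^{j-1}(-t_i)^l e_{j-1-l}=t_i^{\,j-1}.$$

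The Jacobian is therefore a Vandermonde matrix. It has rank $D$ unless the coordinates take at most $D-1$ distinct values. Such points lie in finitely many linear spaces of dimension at most $D-1\le(d-D)-2$.

By (F4), the ring is a product of domains. It is nonnegatively graded and its degree-zero part is a field, so it has no idempotents other than 0 and 1. The product therefore has one factor. □

### B.2 RIGIDITY

*Proof of Theorem 5.2.* **The polynomials.** For $X,Y\in SO(d)$ and $\sigma\in\Sigma$, define

$$g:\mathcal F\to\mathcal G_\Sigma,\qquad g([M])=XM\,\mathrm{diag}(\sigma)\,M^\top Y^\top .$$

Changing column signs of $M$ does not change this matrix, so $g$ is well defined. The subspaces $U(g(\cdot))$ and $V(g(\cdot))$ form bundles $E$ and $E'$ over $\mathcal F$, of ranks $a$ and $b$.

Since $SO(d)^2\times\Sigma$ is path-connected, all the maps $g$ are homotopic. The classes $w_j(E)$ and $w_j(E')$ are thus independent of $(X,Y,\sigma)$. Their degrees are at most $D$, so we regard them as elements of $R$. Define

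$$p(\zeta)=\sum_{j=0}^a w_j(E)\zeta^{a-j},\qquad q(\zeta)=\sum_{j=0}^b w_j(E')\zeta^{b-j},$$

$$A=\{i:p(t_i)=0\},\qquad B=\{i:q(t_i)=0\}.$$

**Admissibility.** Both polynomials are monic. By Lemma B.1, $|A|\le a$ and $|B|\le b$.

Suppose $\sigma_i=\sigma_{i+1}$ for some $\sigma\in\Sigma$, and compute the classes using that spectrum. Let $\tau:\mathcal F\to\mathcal F$ exchange lines $i$ and $i+1$. Then $g\circ\tau=g$, so the automorphism $\tau^*$ fixes every $w_j(E)$. It also exchanges $t_i$ and $t_{i+1}$. Hence

$$\tau^*\big(p(t_i)\big)=p(t_{i+1}),$$

and $i\in A$ if and only if $i+1\in A$. The same holds for $B$. Thus $(A,B)$ is admissible.

**Part (i).** Fix $X,Y,\sigma$ and $J$. Consider the bundle

$$\mathcal E=\bigoplus_{j\in J}\big(\mathrm{Hom}(\gamma_j,E)\oplus\mathrm{Hom}(\gamma_j,E')\big),$$

of rank $k=(a+b)|J|\le D$. It has a continuous section whose $j$-th components send a vector $m$ of the $j$-th line to $P(g)Xm$ and $Q(g)Ym$. This section vanishes at $[M]$ exactly when $(XM,YM)\in Z_J(\sigma)$.

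By (F3),

$$w_k(\mathcal E)=\prod_{j\in J}p(t_j)\,q(t_j).$$

Every factor is nonzero in $R$, because $J$ avoids $A\cup B$. The product is nonzero by Lemma B.1. Its degree is at most $D$, so it is also nonzero in $H^k(\mathcal F)$, and hence on the $k$-skeleton.

The section therefore vanishes at a point of that skeleton. By (F2), this point is represented by a product of at most $k$ adjacent rotations. Padding with identity rotations proves (i).

**Part (ii).** Put $s=2r|J|$, and let $f$ be the distance to the nonempty closed set $Z_J(\sigma)$. Let $\mathcal N$ consist of all products of $s$ adjacent rotations whose angles are multiples of $1/(sd)$ in $[0,2\pi]$. Since $s\le d/2$ and $d\ge5$,

$$|\mathcal N|\le(7sd^2)^s\le d^{4s}.$$

Rounding the angles in (i) changes $M$ by at most $\sqrt2/d$ in Frobenius norm. So for every $(X,Y)$,

$$\min_{M\in\mathcal N}f(XM,YM)\le 2/d .$$

For each fixed $M$, the pair $(XM,YM)$ is Haar distributed. Fact (F5) and a union bound give

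$$\mathbb Ef\le\frac2d+\mathbb E\max_{M\in\mathcal N}\big[\mathbb Ef-f(XM,YM)\big]\le\frac2d+C\sqrt{\frac{s\log d}{d}} .$$

Fact (F5) also gives $\mathrm{Var}(f)\le C/d$. Adding this to $(\mathbb Ef)^2$ proves (ii). □

### B.3 COVERAGE

*Proof of Theorem 5.3.* The spectral rules give the lower bound.

For the upper bound, take a continuous rule, its pair $(A,B)$, and any $\sigma\in\Sigma$. At least $d-2r>h$ indices lie outside $A\cup B$. Let $J$ be the first $h$ of them, and let $\mu$ be the largest $\sigma_i^2$ with $i\notin A\cup B\cup J$. Then

$$\mu\le\frac1{h+1}\le\frac{4r}d ,$$

and $\mu=0$ if $\sigma$ has at most $h$ nonzero entries.

By Theorem 5.2, choose $(X,Y)\in Z_J(\sigma)$ and let $G$ be its gradient. The projection $\Pi$ selected at $G$ annihilates $G_J=\sum_{j\in J}\sigma_jx_jy_j^\top$. Applying (1) to $G-G_J$ gives

$$\mathrm{Cov}(G)^2=\|\Pi(G-G_J)\|_F^2\le\sum_{i\in A\cup B}\sigma_i^2+2r\mu .$$

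The pair $(A,B)$ does not depend on $\sigma$. Taking the infimum over $\sigma$ proves both claims, since an integer is below $d/(4r)$ exactly when it is at most $h$. □

### B.4 STABILITY

*Proof of Theorem 5.4.* **Upper bound.** Fix $j\notin A\cup B$. Let $(X',Y')$ be a nearest point of $Z_{\{j\}}(\sigma)$ to $(X,Y)$, at distance $f_j$, and let $G'$ be its gradient. Since $\sigma_1\le1$, we have $\|G-G'\|_F\le\sqrt2f_j$. Since $P(G')x_j'=0$,

$$\|P(G)x_j\|\le\|P(G)-P(G')\|_2+\|x_j-x_j'\|\le(1+\sqrt2\Lambda)f_j .$$

The same bound holds for $\|Q(G)y_j\|$. Put $H=\sum_{j\notin A\cup B}\sigma_jx_jy_j^\top$. By (1) and Theorem 5.2(ii),

$$\mathbb E\|\Pi(H)\|_F^2\le\sum_{j\notin A\cup B}\sigma_j^2\,\mathbb E\big(\|Px_j\|^2+\|Qy_j\|^2\big)\le C(1+\Lambda)^2\frac{r\log d}{d}.$$

Now use $\mathrm{Cov}(G)\le\|G-H\|_F+\|\Pi(H)\|_F$ and Jensen's inequality.

**Lower bound.** Fix a $d\times r$ matrix $U_0$ with orthonormal columns and put $\lambda=\Lambda/2$. Keep $V$ constant, and let $U(G)$ be the range of

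$$S(G)=(I+\lambda GG^\top)U_0 .$$

All singular values of $S(G)$ are at least one. Since the projectors have equal rank,

$$\|P(G)-P(G')\|_2=\|(I-P(G'))P(G)\|_2\le\|S(G)-S(G')\|_2\le\Lambda\|G-G'\|_F .$$

Let $G=xy^\top$ and $\rho=\|U_0^\top x\|^2$, which is positive almost surely. The unit vector $u=U_0U_0^\top x/\sqrt\rho$ is mapped to $u+\lambda\sqrt\rho\,x\in U(G)$. This vector has component $(1+\lambda)\sqrt\rho$ along $x$, and an orthogonal component of length $\sqrt{1-\rho}$. Thus

$$\mathrm{Cov}(G)^2\ge\|Px\|^2\ge\frac{(1+\lambda)^2\rho}{1-\rho+(1+\lambda)^2\rho}\ge\tfrac12\min\{1,(1+\lambda)^2\rho\}.$$

For uniform $x$, we have $\mathbb E\rho=r/d$ and $\mathbb E\rho^2=\frac{r(r+2)}{d(d+2)}\le3(r/d)^2$. The Paley–Zygmund inequality gives $\Pr(\rho\ge r/(2d))\ge1/12$, which proves the claim. □

### B.5 STALLING

*Proof of Theorem 5.5.* Fix a unit vector $z$. For $u\in[0,1]$ and unit $x$, let $H_u(x)$ be the Frobenius normalization of $(1-u)zz^\top+u\,xx^\top$. This matrix has trace one before normalization, so $H_u(x)$ is well defined and has rank at most two.

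For fixed $u_1,\dots,u_t$, the history $(H_{u_1}(x),\dots,H_{u_t}(x))$ is a continuous function of $[x]\in\mathbb{RP}^{d-1}$. Scaling all $u_i$ to zero deforms it to a constant. By (F3), the subspaces that the tracker returns on this history form trivial bundles. They therefore have continuous orthonormal bases $\widehat U_t(x)$ and $\widehat V_t(x)$ that are even in $x$. The map

$$\phi_t(x)=\big(\widehat U_t(x)^\top x,\ \widehat V_t(x)^\top x\big)$$

is continuous and odd, and has at most $2r$ coordinates. By the Borsuk–Ulam theorem, every continuous odd map from $S^{d-1}$ to $\mathbb R^k$ with $k<d$ has a zero.

**(a)** Take every $u_i=1$. Since $2rT<d$, the maps $\phi_1,\dots,\phi_T$ have a common zero $x$. As long as the weights remain zero, the history consists of copies of $xx^\top$. Then $\phi_t(x)=0$ gives $\Pi_t(G_t)=0$, and the claim follows by induction on $t$.

**(b)** Take $u_i=(i-1)/(T-1)$ and let $x$ be a zero of $\phi_T$.

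**(c)** Choose $d\times r$ matrices $E_1,\dots,E_{2T-1}$, each with orthonormal columns, whose ranges together span $\mathbb R^d$. Set $U_t=\mathrm{range}(E_t)$ and $V_1=\mathrm{range}(E_1)$. For $2\le t\le T$, set

$$V_t=\mathrm{range}\Big(E_1+\frac{G_t^\top E_{T+t-1}}{2\|G_t\|_F}\Big).$$

The displayed matrix has smallest singular value at least $1/2$, so the tracker is continuous on nonzero gradients.

Suppose the weights do not move for $T$ steps. Then every gradient equals the same $G\ne0$, and $\Pi_t(G)=0$ for all $t\le T$. The left subspaces give $G^\top E_t=0$ for $t\le T$. The first right subspace gives $GE_1=0$. The remaining ones then give $GG^\top E_{T+t-1}=0$, so $G^\top E_{T+t-1}=0$ for $2\le t\le T$. Hence $G^\top$ vanishes on all of $\mathbb R^d$, a contradiction. □
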